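# Inexact Gradients and the Choice of Total Variation Smoothing

Claude

*Autonomous unpublished manuscript*

## Contents

1. Introduction
2. Measuring the sensitivity of the upper level gradient
3. Estimating the error from the residual
4. Estimating the error from the distance
5. Worst-case examples: TV denoising
6. Conclusion

## 1 Introduction

Consider learning the total variation (TV) regularisation parameter $\alpha$ from data $y$ and a ground truth $u^\star\in\mathbb R^n$ by solving

$$\min_{\alpha>0}\ \tfrac12\|\hat u(\alpha)-u^\star\|^2\qquad\text{subject to}\qquad \hat u(\alpha)=\arg\min_u E(u;\alpha),\tag{1}$$

where

$$E(u;\alpha)=\tfrac12\|Bu-y\|^2+\tfrac\lambda2\|u\|^2+\alpha R_\gamma(u),\qquad R_\gamma(u)=\sum_{i=1}^m\rho_\gamma(\|A_iu\|).\tag{2}$$

The matrices $A_i$ take finite differences, and $\rho_\gamma$ smooths the absolute value at a small scale $\gamma$. In practice the upper level gradient is evaluated at an approximate reconstruction $\tilde u$, and the resulting error must be controlled.

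Pawley (2021) gives an *a posteriori* bound for this error and observes that it is too large by several orders of magnitude. The bound contains the Lipschitz constant of the lower level Hessian, which is of order $\gamma^{-2}$. So do the later bounds of Ehrhardt and Roberts (2023), which refine the analysis of Pedregosa (2016). Estimates of this kind drive the adaptive method of Salehi et al. (2023). We ask whether the factor $\gamma^{-2}$ is a property of TV, of the analysis, or of the chosen smoothing. In particular, **which smoothing makes the upper level gradient least sensitive to an inexact reconstruction?**

Related work takes other routes. Grazzi, Pontil, and Salzo (2024) differentiate nonsmooth problems directly, and Ye et al. (2024) reduce the error by modifying the gradient formula. Closer to our question, Pfrommer et al. (2024) relate the smoothness and accuracy of barrier solutions of quadratic programs, and Hong and Grigas (2026) analyse bilevel problems in the local norm of a barrier. Both treat polyhedral constraints. To our knowledge, the sharp dependence of the gradient error on $\gamma$ has not been determined for any smoothing of TV.

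The answer depends on whether the accuracy of $\tilde u$ is measured by the distance $\|\tilde u-\hat u\|$ or by the residual $\|\nabla E(\tilde u)\|$. Table 1 summarises the results.

**Table 1:** The exponent $\kappa$ for which the lower level error is amplified by $\gamma^{-\kappa}$ in the worst case. The last column concerns $n_1\times n_2$ images with $2\le n_1\le n_2$. Its final entry holds along a sequence $\gamma\to0$.

| Smoothing | Residual, either TV | Distance, 1D or anisotropic TV | Distance, isotropic TV |
|---|---|---|---|
| Piecewise cubic | $2$ | $2$ | $2$ |
| Square root | $2/3$ | $2/3$ | $1$ |
| Logarithmic | $1/2$ | $1/2$ | $<1$, and $1-2^{-n_2}$ if $n_1=2$ |
| Any profile (Definition 2.1) | $\ge1/2$ | $\ge1/2$ | $\ge1-2^{-n_2}$ |

The earlier bounds give the exponent 2 throughout the first three rows. The last row shows that the logarithmic smoothing is optimal in the first two columns, and in the third for images with two rows.

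Section 2 defines the smoothings and the two notions of sensitivity. Section 3 proves a computable bound in terms of the residual, and Section 4 treats the distance. The lower bounds are constructed in Section 5, and Section 6 discusses what remains open.

## 2 Measuring the sensitivity of the upper level gradient

Put $Q=B^\top B+\lambda I$ and assume that its smallest eigenvalue $\mu$ is positive. We call $A_i$ a *scalar group* if it has one row and a *vector group* otherwise. The number of vector groups is denoted by $\ell$. Our upper bounds hold for arbitrary $B$ and $A_i$.

For TV on an $n_1\times n_2$ image, with $n_1\le n_2$ and $n_2\ge2$, we use forward differences and omit those that cross the boundary. In *anisotropic* TV each difference is a group, so $\ell=0$. In *isotropic* TV the differences starting at the same pixel form a group, so $\ell=(n_1-1)(n_2-1)$. The two coincide when $n_1=1$.

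Throughout, $0<\gamma\le1$. Constants implied by $\lesssim$, $\asymp$ and $O(\cdot)$ may depend on $B$, $\lambda$, $\alpha$, the groups and the profile $\rho$ below, but not on $\gamma$ or the data.

**Definition 2.1** (Profile). A profile is an even function $\rho\in C^2(\mathbb R)$ such that $\rho''$ is nonnegative and nonincreasing on $[0,\infty)$ and, for some constant $C_\rho$,

$$0\le1-\rho'(t)\le C_\rho/t\qquad(t>0).$$

The associated smoothing is $\rho_\gamma(t)=\gamma\rho(t/\gamma)$.

Every profile has $\rho''(0)>0$. Since $\frac t2\rho''(t)\le1-\rho'(t/2)$, it also satisfies

$$t^2\rho''(t)\le4C_\rho.\tag{3}$$

The definition puts smoothings on an equal footing. Each gives a lower level condition number $O(1/\gamma)$, and each gives a reconstruction that minimises the unsmoothed objective to within $\alpha mC_\rho\gamma$. For the latter, replace each $\|A_iu\|$ by the linear minorant $\langle q_i,A_iu\rangle$, where $q_i$ is the gradient of $\rho_\gamma(\|\cdot\|)$ at $A_i\hat u$. The resulting objective is minimised at $\hat u$, where each minorant has a gap of at most $C_\rho\gamma$.

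**Definition 2.2** (Order). A profile has order $p\ge2$ if it is $C^\infty$ and, for $t\ge0$,

$$\rho''(t)\asymp(1+t)^{-p},\qquad|\rho'''(t)|\lesssim(1+t)^{-p-1}.$$

Every order occurs, as one sees by taking $\rho''$ proportional to $(1+t^2)^{-p/2}$. The three profiles in Table 1 are the following.

- The *piecewise cubic* profile equals $t^2-|t|^3/3$ for $|t|\le1$ and $|t|-1/3$ otherwise (Sherry et al. 2020). Its Lipschitz constants are those used by Pawley (2021). It has no finite order.
- The *square root* profile $\sqrt{1+t^2}$ (Acar and Vogel 1994) has order 3.
- The *logarithmic* profile is $s-\log(1+s)$ with $s=\sqrt{1+t^2}$. Here $\rho''=1/(s+s^2)$, so the order is 2. This is the smoothing familiar from interior point methods: up to an additive constant, $\rho(\|\cdot\|)$ is the convex conjugate of $-\log(1-\|q\|^2)$.

For any $u$, define

$$\Phi=-\nabla R_\gamma(u),\quad H=Q+\alpha D^2R_\gamma(u),\quad b=u-u^\star,\quad v=-H^{-1}\Phi,\quad w=H^{-1}b,$$

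and $g(u)=\langle\Phi,w\rangle=-\langle v,b\rangle$. The exact upper level gradient is $g(\hat u)$, and its standard approximation is $g(\tilde u)$. Write $\|h\|_u^2=\langle h,H(u)h\rangle$. Since $\|\Phi\|\le\sum_i\|A_i\|$, both $\|v\|$ and $\|v\|_u$ are $O(1)$. If $E$ is $C^3$, then

$$Dg(u)[h]=-\langle D^2R_\gamma h,w\rangle-\langle v,h\rangle+D^3E[v,w,h].\tag{4}$$

**Definition 2.3** (Sensitivity). Let

$$K_{\rm dist}(\gamma)=\sup\frac{|g(\tilde u)-g(\hat u)|}{\|\tilde u-\hat u\|},\qquad K_{\rm res}(\gamma)=\sup\frac{|g(\tilde u)-g(\hat u)|}{\|\nabla E(\tilde u)\|/\mu},$$

where the suprema run over all $y,u^\star,\tilde u$ with $\|\hat u-u^\star\|\le1$ and $0<\|\tilde u-\hat u\|\le1$.

Strong convexity gives $K_{\rm res}\le K_{\rm dist}$. For the three named profiles, $\Phi$ and $H$ have Lipschitz constants $O(\gamma^{-1})$ and $O(\gamma^{-2})$. This gives the known estimate

$$K_{\rm dist}\lesssim\gamma^{-2}.\tag{5}$$

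To improve on it we need the derivatives of $F(z)=\rho_\gamma(\|z\|)$. Put $r=\|z\|$ and $\psi(r)=\rho_\gamma'(r)/r$. For $z\ne0$, split a vector $\xi$ into its scalar component $\xi_\parallel$ along $z$ and its orthogonal part $\xi_\perp$. Direct differentiation gives

$$D^2F[\xi,\xi]=\rho_\gamma''(r)\xi_\parallel^2+\psi(r)\|\xi_\perp\|^2,\tag{6}$$

while $D^2F(0)=\rho''(0)I/\gamma$. For a profile of order $p$, the function $F$ is smooth, $D^3F(0)=0$, and

$$D^3F[\xi,\eta,\zeta]=\rho_\gamma'''(r)\xi_\parallel\eta_\parallel\zeta_\parallel+\psi'(r)\big(\xi_\parallel\langle\eta_\perp,\zeta_\perp\rangle+\eta_\parallel\langle\xi_\perp,\zeta_\perp\rangle+\zeta_\parallel\langle\xi_\perp,\eta_\perp\rangle\big).\tag{7}$$

With $s=\gamma+r$ and $k(s)=\gamma^{p-1}s^{-p}\le1/s$, the coefficients satisfy

$$\rho_\gamma''\asymp k(s),\qquad\psi\asymp1/s,\qquad|\rho_\gamma'''|\lesssim k(s)/s,\qquad|\psi'|\lesssim1/s^2.\tag{8}$$

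For the last estimate, use $\psi(r)=\int_0^1\rho_\gamma''(tr)\,dt$ when $r\le\gamma$, and $\psi'=(\rho_\gamma''-\psi)/r$ otherwise.

## 3 Estimating the error from the residual

The usual stopping criterion bounds the residual, which is then converted into a bound on the distance. That conversion loses information. We avoid it by using self-concordance, that is, an estimate

$$|D^3E(u)[h,h,h]|\le\Gamma\|h\|_u^3\qquad\text{for all }u,h.\tag{9}$$

We use three facts from Nesterov and Nemirovskii (1994). First, (9) implies $|D^3E[h_1,h_2,h_3]|\le\Gamma\prod_j\|h_j\|_u$. Second, the barrier $-\log(1-\|q\|^2)$ satisfies (9), in its own Hessian norm, with constant 2. Third, so does its convex conjugate. For scalar groups, the next lemma is contained in the theory of Sun and Tran-Dinh (2019).

**Lemma 3.1.** *For a profile of order $p$, (9) holds with $\Gamma\lesssim\gamma^{-(1-1/p)}$. With $a=\max_i\|A_i\|$, one may take*

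$$\Gamma=3\Big(\frac{a}{\alpha\gamma^2\sqrt\mu}\Big)^{1/3}\quad\text{(square root)},\qquad\Gamma=\frac2{\sqrt{\alpha\gamma}}\quad\text{(logarithmic)}.$$

*Proof.* Let $\|h\|_u=1$, and for a given group put $z=A_iu$ and $\xi=A_ih$. By (6)–(8),

$$|D^3F[\xi,\xi,\xi]|\lesssim\frac{\|\xi\|}s\,D^2F[\xi,\xi].$$

Also $\|\xi\|\le a/\sqrt\mu$ and $k(s)\|\xi\|^2\lesssim1$. Hence $\|\xi\|^p\lesssim\|\xi\|^2\lesssim s^p\gamma^{1-p}$, so $\|\xi\|/s\lesssim\gamma^{-(1-1/p)}$. The quantities $\alpha D^2F[\xi,\xi]$ sum to at most one over the groups, which proves the first claim.

For the square root profile, $f(t)=F(z+t\xi)$ satisfies $f'''=-3f'f''/f$, $|f'|\le\|\xi\|$ and $f''\ge\gamma^2\|\xi\|^2/f^3$. At $t=0$ this gives $(\|\xi\|/f)^3\le a/(\alpha\gamma^2\sqrt\mu)$, and we sum as before.

For the logarithmic profile, rescaling the conjugate of the barrier shows that $\alpha F$ has constant $2/\sqrt{\alpha\gamma}$. This constant is preserved by linear substitution, summation and the addition of a convex quadratic. $\square$

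**Theorem 3.2.** *Suppose that $E$ is $C^3$ and satisfies (9). Let $\tilde\Phi,\tilde H,\tilde b$ be evaluated at $\tilde u$, and suppose that*

$$\|\nabla E(\tilde u)\|\le\mu\delta_1,\qquad\|\tilde H\tilde w-\tilde b\|\le\delta_2.$$

*Put $\bar b=\|\tilde b\|+\delta_1$ and $\bar\Phi=\|\tilde\Phi\|+2\|Q\|\delta_1/\alpha$. Then*

$$|g(\hat u)-\langle\tilde\Phi,\tilde w\rangle|\le\Big(\frac{\Gamma\bar\Phi\bar b}{\sqrt\mu}+\frac{\bar\Phi}\mu+\frac{\bar b}\alpha\Big)\delta_1+\frac{\|\tilde\Phi\|}\mu\delta_2.\tag{10}$$

*In particular, $K_{\rm res}\lesssim\gamma^{-(1-1/p)}$ for a profile of order $p$.*

*Proof.* The last term bounds $|g(\tilde u)-\langle\tilde\Phi,\tilde w\rangle|$. By strong convexity, $\nabla E$ is a diffeomorphism of $\mathbb R^n$. We may therefore join $\tilde u$ to $\hat u$ by the path defined by

$$\nabla E(u_t)=(1-t)\nabla E(\tilde u),\qquad0\le t\le1.$$

Its velocity $\dot u_t=-H(u_t)^{-1}\nabla E(\tilde u)$ satisfies $\|\dot u_t\|\le\delta_1$ and $\|\dot u_t\|_{u_t}\le\sqrt\mu\,\delta_1$. Thus $\|b(u_t)\|\le\bar b$. The identity

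$$\alpha(\Phi(u_t)-\tilde\Phi)=t\nabla E(\tilde u)+Q(u_t-\tilde u)$$

gives $\|\Phi(u_t)\|\le\bar\Phi$. Consequently $\|v\|_{u_t}\le\bar\Phi/\sqrt\mu$ and $\|w\|_{u_t}\le\bar b/\sqrt\mu$ along the path.

Take $h=\dot u_t$ in (4). Since $0\preceq\alpha D^2R_\gamma\preceq H$, its three terms are bounded by $\bar b\delta_1/\alpha$, $\bar\Phi\delta_1/\mu$ and $\Gamma\bar\Phi\bar b\delta_1/\sqrt\mu$, respectively. Integration proves (10).

For the final claim, take $\delta_1=\|\nabla E(\tilde u)\|/\mu$ and $\delta_2=0$. Apply (10) and Lemma 3.1 if $\delta_1\le1$. Otherwise, note that the numerator in Definition 2.3 is $O(1)$. $\square$

The bound (10) needs no additional solve and no smallness assumption, so it can replace the error estimate in Algorithm 1 of Pawley (2021). The parameters of that report are $\alpha=0.043$, $\gamma=\mu=10^{-3}$ and $a=\sqrt2$. For these, $\Gamma/\sqrt\mu$ is about $10^5$ with the square root profile and $10^4$ with the logarithmic profile. The corresponding coefficient in Ehrhardt and Roberts (2023, Theorem 9 and Lemma 14) is $\mathrm{Lip}(H)/\mu^2$, which exceeds $10^{10}$ for both.

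The proof also gives an *a priori* bound: replace $\bar\Phi$ and $\|\tilde\Phi\|$ by $\sum_i\|A_i\|$, and $\bar b$ by $\|u^\star\|+\|B^\top y\|/\mu+\delta_1$.

## 4 Estimating the error from the distance

If only $\|\tilde u-\hat u\|$ is known, the direction $h$ in (4) need not be small in the local norm. We instead show that $v$ and $w$ carry little energy in groups whose curvature is very large. For scalar groups, the mechanism is the uniform boundedness of diagonally weighted pseudoinverses (Stewart 1989; Todd 1990). A vector group has two different curvatures, and we must track the loss that this causes.

Fix a profile of order $p$ and define the scales

$$\sigma_j=\gamma^{1-p^{-j}}\quad(j\ge0),\qquad\tau_j=\sigma_j^{3/2}\sigma_{j-1}^{-1/2}=\gamma^{1-(3-p)/(2p^j)}\quad(j\ge1).$$

They satisfy

$$\sigma_0=1,\qquad k(\sigma_j)=1/\sigma_{j-1},\qquad\tau_j\le\sigma_{j+1},\tag{11}$$

where the inequality follows from $(p-1)(p-2)\ge0$.

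**Lemma 4.1.** *Fix $u$, and number the groups so that $s_i=\gamma+\|A_iu\|$ is nonincreasing. Let $j_i-1$ be the number of vector groups preceding group $i$, and put $W_i=D^2F(A_iu)$. If $x=H^{-1}f$ with $\|f\|\lesssim1$, then*

$$\langle A_ix,W_iA_ix\rangle\lesssim\varepsilon_i:=\min\{1,(s_i/\sigma_{j_i})^p\}.\tag{12}$$

*Proof.* Put $q_i=W_iA_ix$ and $e_i=\langle q_i,A_ix\rangle$. We have $\|x\|\lesssim1$ and $\sum_ie_i\lesssim1$. Define

$$N_i=1+\sum_{l<i}\|q_l\|,\qquad U_i=\sum_{l\ge i}e_l.$$

The equation $\alpha\sum_lA_l^\top q_l=f-Qx$ implies $\|\sum_{l\ge i}A_l^\top q_l\|\lesssim N_i$.

Let $x'$ be the vector of least norm with $A_lx'=A_lx$ for all $l\ge i$. There are only finitely many sets of groups, so

$$\|x'\|^2\lesssim\sum_{l\ge i}\|A_lx\|^2\lesssim U_i/k(s_i).$$

The second inequality uses (8) and the ordering. It follows that

$$U_i=\Big\langle\sum_{l\ge i}A_l^\top q_l,\,x'\Big\rangle\lesssim N_i\sqrt{U_i/k(s_i)},$$

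and hence

$$e_i\le U_i\lesssim N_i^2/k(s_i).\tag{13}$$

We show by induction that $N_i^2\lesssim1/\sigma_{j_i-1}$. This holds for $i=1$. If it holds for $i$, then (11) and (13) give (12) for that group. If the group is scalar, then

$$\|q_i\|^2=W_ie_i\lesssim k(s_i)e_i\lesssim N_i^2,$$

and $j_{i+1}=j_i$. If it is a vector group, then

$$\|q_i\|^2\le\|W_i\|e_i\lesssim\varepsilon_i/s_i\le1/\sigma_{j_i},$$

and $j_{i+1}=j_i+1$. In both cases the claim follows for $i+1$. $\square$

**Theorem 4.2.** *For a profile of order $p$, we have $K_{\rm dist}\lesssim\gamma^{-\kappa(p,\ell)}$, where*

$$\kappa(p,\ell)=\begin{cases}1-\dfrac1p,&\ell=0,\\[2mm]1-\dfrac{3-p}{2p^\ell},&\ell\ge1,\ 2\le p\le3,\\[2mm]\dfrac32\Big(1-\dfrac1p\Big),&\ell\ge1,\ p\ge3.\end{cases}$$

*Proof.* It suffices to bound (4) for $\|h\|=1$ and $\|u-u^\star\|\le2$. The first two terms are $O(1)$, because $\alpha D^2R_\gamma w=b-Qw$.

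For the third, fix a group and drop the index from $s_i$, $j_i$ and $\varepsilon_i$. Lemma 4.1 applies to both $v$ and $w$. With $\xi=A_iv$ and $\eta=A_iw$, it gives

$$|\xi_\parallel|,|\eta_\parallel|\lesssim\min\{1,\sqrt{\varepsilon/k(s)}\},\qquad\|\xi_\perp\|,\|\eta_\perp\|\lesssim\sqrt{\varepsilon s}.$$

Take $\zeta=A_ih$ in (7). The two terms containing $\zeta_\parallel$ are $O(\varepsilon/s)$, and $\varepsilon/s\le1/\sigma_j\le1/\sigma_{\ell+1}$. A scalar group has no other terms, which settles the case $\ell=0$.

For a vector group we have $1\le j\le\ell$. The remaining two terms are at most a constant times

$$\min\{s^{-3/2},\ \varepsilon/\tau(s)\},\qquad\tau(s)=s^{3/2}k(s)^{1/2}=\gamma^{(p-1)/2}s^{(3-p)/2}.$$

Note that $\tau(\sigma_j)=\tau_j$. There are three ranges of $s$.

- If $s\ge\sigma_1$, the first entry is at most $\sigma_1^{-3/2}=1/\tau_1$.
- If $\sigma_j\le s\le\sigma_1$, the second is at most $\max\{1/\tau_1,1/\tau_j\}$, since $\tau$ is monotone.
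- If $s\le\sigma_j$, the second equals $(s/\sigma_j)^{3(p-1)/2}/\tau_j\le1/\tau_j$.

As $\tau_\ell\le\sigma_{\ell+1}$, summing over the groups gives $K_{\rm dist}\lesssim\max_{1\le j\le\ell}1/\tau_j=\gamma^{-\kappa(p,\ell)}$. $\square$

For example, with the square root profile in one dimension, any reconstruction error of size $o(\gamma^{2/3})$ gives a vanishing gradient error. Such an error can be far larger than $\gamma$, so neither $\tilde\Phi$ nor $\tilde H$ need be close to its exact value. A bound that estimates their errors separately cannot detect this.

## 5 Worst-case examples: TV denoising

In this section $R_\gamma$ is smoothed TV and $B=I$, so $Q=\mu I$. Limits are taken as $\gamma\to0$.

Call a family of pairs $(u,\tilde u)$ *separated* if $\|u-\tilde u\|\to0$ but $\|v(u)-v(\tilde u)\|\gtrsim1$. Given such a family, choose

$$y=\mu u+\alpha\nabla R_\gamma(u),\qquad u^\star=u-\frac{v(u)-v(\tilde u)}{\|v(u)-v(\tilde u)\|}.$$

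Then $\hat u=u$, $\|\hat u-u^\star\|=1$ and

$$g(\tilde u)-g(\hat u)=\|v(u)-v(\tilde u)\|-\langle v(\tilde u),\tilde u-u\rangle\gtrsim1.\tag{14}$$

Each example below therefore produces a gradient error of order one.

### 5.1 Tightness of the residual bound

**Theorem 5.1.** *For isotropic or anisotropic TV denoising on any grid, the following hold.*

1. *Every profile has $K_{\rm res}\gtrsim\gamma^{-1/2}$.*
2. *A profile of order $p$ has $K_{\rm res}\asymp\gamma^{-(1-1/p)}$. If $\ell=0$, then $K_{\rm dist}$ has the same order.*
3. *The piecewise cubic profile has $K_{\rm res}\asymp K_{\rm dist}\asymp\gamma^{-2}$.*

*Proof.* For small $\gamma$, choose $0<r<\tilde r$ with $\rho_\gamma''(r)=2$ and $\rho_\gamma''(\tilde r)=1$. By (3), $\tilde r\lesssim\sqrt\gamma$. Any fixed $t>0$ with $\rho'(t)<1$ has $\rho''(t)>0$, so eventually $r/\gamma>t$. Hence $\rho_\gamma'(r)$ and $\rho_\gamma'(\tilde r)$ both tend to one.

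Let $u$ vanish except at the top left pixel. Give that pixel the positive value for which the groups containing it have norm $r$. Define $\tilde u$ in the same way from $\tilde r$. Let $e$ be the indicator of this pixel minus its mean.

All other groups have Hessian $\rho''(0)I/\gamma$, and their differences connect the remaining pixels. Since $\|v\|_u=O(1)$, it follows that $v(u)=Xe+c\mathbf1+o(1)$ for bounded scalars $X$ and $c$. Each nonzero $A_ie$ is parallel to $A_iu$. Testing $Hv=\nabla R_\gamma$ against $e$ therefore gives

$$X\Big(\mu\|e\|^2+2\alpha\sum_i\|A_ie\|^2\Big)=\sum_i\|A_ie\|+o(1).$$

At $\tilde u$ the same equation holds with $\alpha$ in place of $2\alpha$. Thus the pairs are separated.

The group directions agree at $u$ and $\tilde u$, and $\rho_\gamma''\le2$ on $[r,\tilde r]$. Hence $\|\nabla E(\tilde u)\|\lesssim\tilde r-r$, and (14) gives $K_{\rm res}\gtrsim1/(\tilde r-r)$. This proves the first claim. For order $p$, (8) gives $\tilde r\lesssim\gamma^{1-1/p}$. For the cubic profile, $\tilde r-r=\gamma^2/2$. The matching upper bounds are Theorems 3.2 and 4.2 and (5). $\square$

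### 5.2 Tightness of the distance bound

In isotropic TV, a small change in the direction of one group can couple it to a much stiffer part of the image. The next lemma arranges $J$ such couplings in a chain, so that a change in the last pixel is felt at the first.

**Lemma 5.2.** *Consider isotropic TV with $n_1\ge2$, any profile, and $1\le J\le n_2-1$. Along a sequence $\gamma\to0$, let $x_0=1$ and $x_1,\dots,x_{J+1}>0$. For $1\le j\le J$, put*

$$t_j=x_j^{3/2}x_{j-1}^{-1/2},\qquad d_j=x_{j+1}-t_j,$$

*and suppose that*

- *(a) $x_j/x_{j-1}\to0$, $x_j/\gamma\to\infty$, $d_j\ge0$ and $d_J=0$;*
- *(b) $x_{j-1}\rho_\gamma''(x_j)\lesssim1$;*
- *(c) $x_j\rho_\gamma''(d_j)\gtrsim1$ and $x_J\rho_\gamma''(t_J)\gtrsim1$.*

*Then there are separated pairs that differ in a single pixel, by $t_J$. Hence $K_{\rm dist}\gtrsim1/t_J$ along the sequence.*

*Proof.* **The images.** Call the last two rows and last $J+1$ columns the *patch*. For an image with upper patch values $a_1,\dots,a_{J+1}$ and lower patch values $c_1,\dots,c_{J+1}$, define the linear functionals

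$$X_j=a_j-c_j,\qquad D_j=c_j-c_{j+1},\qquad T_j=X_{j+1}-D_j.$$

The values $X_1,\dots,X_{J+1},D_1,\dots,D_J$ are coordinates for the patch modulo constants. Up to sign, the groups starting in the patch are

$$(X_j,\ X_j-T_j)\quad\text{and}\quad D_j\quad(1\le j\le J),\qquad\text{and}\qquad X_{J+1}.$$

Let $u$ have $X_j=x_j$, $D_j=d_j$ and $c_{J+1}=0$, and let it equal one outside the patch. Then $T_j(u)=t_j=o(x_j)$, and all patch values tend to zero. Obtain $\tilde u$ by lowering $a_{J+1}$ from $t_J$ to zero. Among the functionals above, this changes only $X_{J+1}$ and $T_J$, which both become zero.

**The Hessian on the patch.** For a direction $h$, put

$$\xi_j=\frac{X_j(h)}{\sqrt{x_{j-1}}},\qquad\zeta_j=\frac{D_j(h)}{\sqrt{x_j}},\qquad\eta_j=\frac{T_j(h)}{\sqrt{x_j}}=\xi_{j+1}-\zeta_j.$$

The $j$th vector group of $u$ has norm $r_j\in[x_j,\sqrt2x_j]$, with $r_j/x_j\to\sqrt2$. The components of the corresponding group of $h$, orthogonal and parallel to it, are

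$$\frac{t_jX_j(h)-x_jT_j(h)}{r_j},\qquad\frac{(2x_j-t_j)X_j(h)-(x_j-t_j)T_j(h)}{r_j}.$$

By (6) and the definition of $t_j$, the patch groups contribute to $D^2R_\gamma(u)[h,h]$ the quadratic form

$$\mathcal Q(h)=\sum_{j=1}^J\Big[P_j(\xi_j-\eta_j)^2+V_j(\xi_j-\epsilon_j\eta_j)^2+\beta_j\zeta_j^2\Big]+S_{J+1}\xi_{J+1}^2.\tag{15}$$

By (a)–(c) and the monotonicity of $\rho''$, the coefficients satisfy

$$P_j=\rho_\gamma'(r_j)\frac{x_j^3}{r_j^3}\to2^{-3/2},\qquad V_j=(2+o(1))\,x_{j-1}\rho_\gamma''(r_j)=O(1),$$

$$\epsilon_j=\frac{x_j-t_j}{2x_j-t_j}\sqrt{\frac{x_j}{x_{j-1}}}\to0,\qquad\beta_j=x_j\rho_\gamma''(d_j)\gtrsim1,\qquad S_{J+1}=x_J\rho_\gamma''(t_J)\gtrsim1.$$

The form $\tilde{\mathcal Q}$ at $\tilde u$ differs in two ways. The coefficient of $\xi_{J+1}^2$ changes, and the first two terms with $j=J$ become

$$\tilde P_J\eta_J^2+\tilde V_J(\xi_J-\tilde\epsilon_J\eta_J)^2.$$

Here $\tilde P_J\to2^{-3/2}$, $\tilde\epsilon_J\to0$ and $\tilde V_J=2x_{J-1}\rho_\gamma''(\sqrt2x_J)\le V_J+o(1)$.

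**Propagation along the chain.** Let $S_j$ be the minimum of the part of (15) with indices at least $j$, subject to $\xi_j=1$. Define $\tilde S_j$ in the same way from $\tilde{\mathcal Q}$. Eliminating $\zeta_j$ and the later variables gives

$$S_j=\min_\eta\Big[P_j(1-\eta)^2+V_j(1-\epsilon_j\eta)^2+\frac{\beta_jS_{j+1}}{\beta_j+S_{j+1}}\eta^2\Big].$$

The value at $\eta=0$ is $O(1)$, so the minimiser is bounded. This is also true when $\epsilon_j$ is replaced by zero, and that replacement therefore changes the minimum by $o(1)$. Thus

$$S_j=V_j+\frac{S_{j+1}}{1+\omega_jS_{j+1}}+o(1),\qquad\omega_j=\frac1{P_j}+\frac1{\beta_j}\asymp1.\tag{16}$$

In particular, $S_J-V_J\gtrsim1$. On the other hand, taking $\eta_J=\zeta_J=0$ shows that $\tilde S_J\le\tilde V_J\le V_J+o(1)$. Hence $S_J-\tilde S_J\gtrsim1$.

For $j<J$, the numbers $\tilde S_j$ also satisfy (16). All $S_j$ and $\tilde S_j$ with $j\le J$ are bounded, and on bounded subsets of $[0,\infty)$ the derivative of $S\mapsto S/(1+\omega_jS)$ is bounded away from zero. Backward induction yields

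$$S_1-\tilde S_1\gtrsim1,\qquad S_1,\tilde S_1=O(1).\tag{17}$$

**Separation.** Let $e$ vanish outside the patch, and on the patch let it be the indicator of the pixel $a_1$ minus $1/(2J+2)$. Suppose that $X_1(h)$ and $\mathcal Q(h)$ are bounded. Then (15) successively bounds $\eta_j$, $\zeta_j$ and $\xi_{j+1}=\eta_j+\zeta_j$. Undoing the scaling gives

$$h=X_1(h)e+\text{constant}+o(1)\quad\text{on the patch}.\tag{18}$$

The same holds for $\tilde{\mathcal Q}$.

Let $h^*$ minimise $\mathcal Q$ subject to $X_1(h^*)=1$, and choose it to be supported on the patch with mean zero. By (18), $h^*=e+o(1)$. By minimality, the bilinear form of $\mathcal Q$ satisfies $\mathcal Q(h^*,h)=S_1X_1(h)$ for every $h$. Moreover, (18) applies to $v=v(u)$, so $\langle h^*,v\rangle=X_1(v)\|e\|^2+o(1)$.

We now test $Hv=\nabla R_\gamma(u)$ against $h^*$. Apart from the patch groups, only groups starting immediately above or to the left of the patch contribute. In such a group, one difference enters the patch and equals $-1+o(1)$ at $u$. The other difference, if present, vanishes for both $u$ and $h^*$. Thus $A_ih^*$ is parallel to $A_iu$. By (3) and (6), the group contributes $O(\gamma)$ to the left-hand side. Its contribution to the right-hand side tends to minus an entry of $e$.

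Among the patch groups, the first vector group contributes $\sqrt2+o(1)$ to the right-hand side and the others contribute $o(1)$. Consequently

$$X_1(v(u))\,(\mu\|e\|^2+\alpha S_1)=\sqrt2-c+o(1),$$

where $c$ is a rational number depending only on the grid and $J$. The same argument at $\tilde u$ gives this equation with $v(\tilde u)$ and $\tilde S_1$, and with the same $c$. Since $\sqrt2-c\ne0$, (17) shows that the pairs are separated. $\square$

**Theorem 5.3.** *For isotropic TV denoising with $n_1\ge2$ and a profile of order $p$,*

$$\gamma^{-\kappa(p,\,n_2-1)}\lesssim K_{\rm dist}\lesssim\gamma^{-\kappa(p,\,(n_1-1)(n_2-1))}.$$

*The exponents agree if $p\ge3$ or $n_1=2$. In particular, the square root profile has $K_{\rm dist}\asymp\gamma^{-1}$ on every such grid.*

*Proof.* The upper bound is Theorem 4.2. For the lower bound, fix $1\le J\le n_2-1$, and take $x_j=\sigma_j$ for $j\le J$ and $x_{J+1}=\tau_J$. Then $t_j=\tau_j$, and (a) follows from the definition of $\sigma_j$ and (11).

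By (8) and (11), $\rho_\gamma''(\sigma_j)\asymp1/\sigma_{j-1}$, which gives (b). It also gives (c), since $d_j\le\sigma_{j+1}$, $t_J\le\sigma_{J+1}$ and $\rho''$ is nonincreasing. Lemma 5.2 applies along every sequence $\gamma\to0$, so $K_{\rm dist}\gtrsim1/\tau_J$. Take $J=1$ if $p\ge3$, and $J=n_2-1$ otherwise. $\square$

### 5.3 Choosing the smoothing

For the logarithmic profile, the distance exponent is below one on each grid but approaches one as the grid grows. We now show that no profile avoids this. The scales below are obtained by repeated square roots, as in the examples of Sturm (2000) for error bounds in semidefinite programming.

**Theorem 5.4.** *For isotropic TV denoising with $n_1\ge2$, every profile satisfies*

$$\limsup_{\gamma\to0}\ \gamma^{1-2^{-n_2}}K_{\rm dist}(\gamma)>0.$$

*If $n_1=2$, the logarithmic profile attains this rate.*

*Proof.* Write $\{t\ge0:\rho''(t)>0\}=[0,t_*)$, where $0<t_*\le\infty$. The function $\chi(t)=t^2\rho''(t)$ is bounded by (3). For each $a$ in a sequence increasing to $t_*$, choose $\theta\ge a$ with $\chi(\theta)\ge\frac12\sup_{t\ge a}\chi(t)>0$. Then $\theta\to t_*$ and

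$$\chi(t)\le2\chi(\theta)\qquad(t\ge\theta).\tag{19}$$

Moreover $\chi(\theta)/\theta\to0$, by boundedness if $t_*=\infty$ and by continuity otherwise.

Take $J=n_2-1$ and define

$$\nu=\Big(\frac{\chi(\theta)}\theta\Big)^{2^{J+1}},\qquad\gamma=\frac\nu{\chi(\theta)},\qquad x_j=\nu^{1-2^{-j}}\quad(0\le j\le J+1).$$

Then $\nu\to0$ and $x_{J+1}=\gamma\theta$. Since $\theta$ is bounded away from zero, we have $\gamma\to0$ and $x_j/\gamma\to\infty$ for $j\le J$. Also $t_j=x_{j+1}$, so every $d_j$ vanishes. This verifies (a) and the first part of (c).

The identity $x_j^2/x_{j-1}=\nu$ gives

$$x_{j-1}\rho_\gamma''(x_j)=\frac{\chi(x_j/\gamma)}{\chi(\theta)}.$$

By (19), this is at most 2 for $j\le J$, and it equals 1 for $j=J+1$. Hence (b) and the rest of (c) hold. Lemma 5.2 now yields

$$K_{\rm dist}\gtrsim\frac1{x_{J+1}}=(\gamma\chi(\theta))^{-(1-2^{-n_2})}\gtrsim\gamma^{-(1-2^{-n_2})}$$

along the sequence. The last claim follows from Theorem 5.3, since $\kappa(2,n_2-1)=1-2^{-n_2}$. $\square$

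## 6 Conclusion

### 6.1 Conclusion

The factor $\gamma^{-2}$ in existing error bounds is attained by the piecewise cubic smoothing, so for that smoothing no sharper analysis can remove it from a uniform bound. Changing the smoothing does remove it. With a residual stopping criterion, the sharp factor is $\gamma^{-2/3}$ for the square root profile and $\gamma^{-1/2}$ for the logarithmic profile. The latter is optimal among all profiles, and (10) certifies it with explicit constants.

For anisotropic TV and profiles of finite order, distance and residual give the same exponent. For isotropic TV they differ, and no profile has a distance exponent that stays bounded away from one over all image sizes. For the purpose of certifying gradients, these results favour the logarithmic profile together with a bound that uses the residual directly.

### 6.2 Future work

For $2\le p<3$ and images with more than two rows, the exponents in Theorem 5.3 do not match. Closing the gap requires understanding how long a chain can be embedded in a full grid.

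The exponents describe the worst case on a fixed grid, and the data in Section 5 depend on $\gamma$. The implied constants in Sections 4 and 5 depend on the grid, and long chains separate their scales only when $\gamma$ is extremely small. It would be useful to determine the joint dependence on $n$ and $\gamma$, and the sensitivity for typical noisy data.

Finally, we compared profiles at the same order of conditioning and of guaranteed error in the lower level objective. A comparison at equal distance from the unsmoothed reconstruction could rank them differently.
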